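\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,cite}
\usepackage{algorithm,algpseudocode}
\usepackage{cleveref}

\newcommand{\A}{\bar{\mathcal{A}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Zj}{Z^{\mathrm{joint}}}
\newcommand{\clo}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\Crefname{prop}{Proposition}{Propositions}

\title{\LARGE \bf The Exact Feasibility Threshold of Input Structural Modification for Strong Structural Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

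\begin{abstract}
This paper determines when the input matrix of a zero/nonzero/arbitrary structured system can be modified to achieve strong structural controllability. The state matrix has two associated zero forcing numbers $\ell\le L$. Joseph, Moothedath, and Lin showed that $L$ inputs are necessary and gave a sufficient number that can be as large as $L+\ell$. We close this gap with a min--max formula for the exact threshold. For state graphs of treewidth at most $w$, where $1\le w\le\ell$, we then prove that $L+O(\Gamma)$ inputs suffice, for an explicit function $\Gamma(w,\ell,L)\le\sqrt{w\ell}$. This additive term is optimal up to an absolute constant whenever $4\le w\le\ell\le L$. We also show that feasibility is NP-complete even on forests. Finally, we give a deterministic algorithm that finds an optimal modification in polynomial time for every fixed number of inputs.
\end{abstract}
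\begin{keywords}
Network controllability, pattern matrices, zero forcing, min--max theorem, treewidth
\end{keywords}

\section{Introduction}
The interaction strengths in a large network are rarely known precisely. A \emph{structured system} records only which entries of the system matrices are zero, which are nonzero, and which are arbitrary~\cite{mayeda,jia}. Strong structural controllability requires controllability for all values consistent with this information. When the property fails, a designer may try to restore it by rewiring the $m$ available inputs. We ask how large $m$ must be for this to be possible, and how to find the cheapest rewiring.

Much of the literature concerns \emph{dedicated} inputs, each acting on a single state~\cite{chapman,trefois,yashashwi}; see~\cite{survey} for a recent survey. Their selection is governed by zero forcing, which is NP-hard in general~\cite{trefois} and tractable on graphs of bounded treewidth~\cite{scheffler}. Weber, Reissig, and Svaricek~\cite{weber} showed by example that fewer inputs may suffice if an input can act on several states. They found the minimum by testing all candidate matrices.

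The closest work is that of Joseph, Moothedath, and Lin~\cite{joseph}, who introduced the modification problem for strong structural controllability. The test of Jia et al.~\cite{jia} involves two pattern matrices, with zero forcing numbers $\ell\le L$, say. By~\cite[Theorem~3]{joseph}, the problem is feasible only if $m\ge L$. It is feasible if $m\ge\Zj$, the least size of a common zero forcing set. These bounds can differ by a factor of two, and examples in~\cite{joseph} show that neither is exact. That paper also gives a greedy heuristic and a Markov chain method whose guarantee comes without a bound on the running time. We are not aware of a later result closing the gap. We prove the following.
\begin{itemize}[leftmargin=0.3cm]
\item In \Cref{sec:exact}, we give a feasibility condition that is both necessary and sufficient, for every state pattern (\Cref{thm:minmax}).
\item In \Cref{sec:width}, we determine, up to an absolute constant, how far the threshold can exceed $L$ on graphs of treewidth at most $w$, for all $4\le w\le\ell\le L$ (\Cref{thm:width}). We also identify the minor-closed graph classes on which $L+o(L)$ inputs always suffice (\Cref{cor:minor}).
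\item In \Cref{sec:algos}, we prove that feasibility is NP-complete on forests (\Cref{thm:hard}). We solve the modification problem in polynomial time for fixed $m$ (\Cref{thm:algo}), and give an approximation scheme for the threshold on graphs of bounded treewidth (\Cref{prop:scheme}).
\end{itemize}
The formula, upper bounds, and algorithms cover zero/nonzero systems as a special case. Our lower-bound and hardness constructions use arbitrary entries.

\section{Notation and Preliminaries}\label{sec:prelim}
A pattern matrix has entries in $\{0,*,?\}$. Its realizations are the real matrices that vanish at every $0$ and are nonzero at every $*$. A pair of patterns $(\A,\B)$, of sizes $n\times n$ and $n\times m$, is strongly structurally controllable if all its realizations are controllable. Let $\Q=\Q(\A)$ agree with $\A$ off the diagonal, with $\Q_{ii}=*$ if $\A_{ii}=0$ and $\Q_{ii}={?}$ otherwise.

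Put $V=\{1,\dots,n\}$, and let $\M$ be a pattern with rows indexed by $V$. The \emph{support} of a column is the set of rows where its entry is $*$ or $?$. Column $j$ \emph{forces} row $i$ from a set $P\subseteq V\setminus\{i\}$ if $\M_{ij}=*$ and the support of the column lies in $P\cup\{i\}$.

\begin{defn}
Let $\sigma$ be a linear order of $V$. A row is a \emph{seed} of $(\M,\sigma)$ if no column of $\M$ forces it from the set of its predecessors in $\sigma$.
\end{defn}

In a given order, a column can force only the last row of its support. The color change test takes the following form.

\begin{theorem}[{\cite[Theorem~12]{jia}}]\label{thm:test}
The system $(\A,\B)$ is strongly structurally controllable if and only if each of $[\A\;\;\B]$ and $[\Q\;\;\B]$ admits an order with no seeds.
\end{theorem}

A \emph{zero forcing set} of $\M$ is a set from which repeated forcing reaches all of $V$. Its minimum size $Z(\M)$ equals the least number of seeds of $(\M,\sigma)$ over all $\sigma$. Throughout,
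\[
L=\max\{Z(\A),Z(\Q)\},\quad \ell=\min\{Z(\A),Z(\Q)\},
\]
and $\Delta=L-\ell$. Note that $L\le\Zj\le L+\ell$.

The \emph{state graph} $G$ is the simple undirected graph on $V$ in which $i\ne j$ are adjacent unless $\A_{ij}=\A_{ji}=0$. A tree decomposition of $G$ is a tree whose nodes carry subsets of $V$, called bags. Every edge must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. The treewidth is the least $w$ for which all bags can have size at most $w+1$.

\section{Feasibility of the Structural Modification Problem}\label{sec:feasibility}
Given $\A$ and $\bar\B\in\{0,*,?\}^{n\times m}$, the problem posed in~\cite{joseph} is
\begin{multline}\label{eq:problem}
\underset{\B\in\{0,*,?\}^{n\times m}}{\arg\min}\;\dist(\B,\bar\B)\\
\text{s.t. $(\A,\B)$ is strongly structurally controllable},
\end{multline}
where $\dist$ is the Hamming distance. Feasibility does not depend on $\bar\B$ and is preserved by appending columns. Hence \eqref{eq:problem} is feasible exactly when $m$ is at least a threshold $m^*=m^*(\A)$. In this notation, \cite[Theorem~3]{joseph} reads
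\begin{equation}\label{eq:old}
L\le m^*\le\Zj.
\end{equation}

\subsection{Exact Condition}\label{sec:exact}
Let $S_\sigma$ be the set of seeds of $(\A,\sigma)$, and $T_\tau$ that of $(\Q,\tau)$. Every seed has to be forced by an input. One input can force both $u\in S_\sigma$ and $v\in T_\tau$ precisely when
\begin{equation}\label{eq:order}
v\le_\sigma u\quad\text{and}\quad u\le_\tau v.
\end{equation}
Write $v\preceq u$ for the partial order on $V$ defined by \eqref{eq:order}. Call $D\subseteq V$ \emph{closed} if $v\preceq u\in D$ implies $v\in D$, and define
\begin{equation}\label{eq:mu}
\mu(\sigma,\tau)=\max_{D\text{ closed}}\big(|S_\sigma\cap D|+|T_\tau\setminus D|\big).
\end{equation}

\begin{theorem}\label{thm:minmax}
For every $(\A,\bar\B)$, problem \eqref{eq:problem} is feasible if and only if
\[
m\ge m^*=\min_{\sigma,\tau}\mu(\sigma,\tau).
\]
Given $\sigma$ and $\tau$, one can construct in polynomial time a pattern $\B$ with $\mu(\sigma,\tau)$ columns that makes $(\A,\B)$ strongly structurally controllable. It has no $?$ entries and at most two $*$ entries per column.
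\end{theorem}
\begin{proof}
See Appendix~\ref{app:minmax}.
\end{proof}

The choices $D=V$ and $D=\emptyset$ give the lower bound in \eqref{eq:old}, and $\mu(\sigma,\tau)\le|S_\sigma\cup T_\tau|$ gives the upper bound. The formula also explains the two examples of~\cite{joseph},
\[
\A^{(1)}=\begin{bmatrix}0&?&?\\0&*&?\\0&?&?\end{bmatrix},\qquad
\A^{(2)}=\begin{bmatrix}0&0&0\\0&*&0\\0&0&*\end{bmatrix},
\]
both of which have $L=2$ and $\Zj=3$. For $\A^{(1)}$, let $D$ be the prefix of $\sigma$ ending at row $1$. Rows $1$ and $3$ are counted in \eqref{eq:mu}. So is row $2$, which lies in $T_\tau\setminus D$ or in $S_\sigma\cap D$. Thus $m^*=3$. For $\A^{(2)}$, the orders $\sigma=(2,3,1)$ and $\tau=(1,3,2)$ give $m^*=2$.

\subsection{Tight Bounds in Terms of Zero Forcing Numbers}\label{sec:width}
By \eqref{eq:order}, inputs can be shared between parts of the network that the two orders visit in opposite directions. Small separators let us create such parts at little cost. For $1\le w\le\ell$, put
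\[
\Gamma=\Gamma(w,\ell,L)=w\,\frac{\ln(1+\Delta/\sqrt{w\ell})}{\ln(1+\Delta/\ell)},
\]
with the limiting value $\Gamma=\sqrt{w\ell}$ when $\Delta=0$. Monotonicity and concavity of the logarithm give $w\le\Gamma\le\sqrt{w\ell}$.

\begin{theorem}\label{thm:width}
The threshold $m^*$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=0.6cm]
\item If $G$ has treewidth at most $w$, where $1\le w\le\ell$, then
\begin{equation}\label{eq:upper}
m^*\le L+\min\big\{\sqrt{12(w+1)\ell},\;400\,\Gamma\big\}.
\end{equation}
\item For all integers $4\le w\le\ell\le L$, there is a pattern $\A$ with $Z(\A)=L$ and $Z(\Q)=\ell$, whose state graph has treewidth at most $w$, such that
\[
m^*\ge L+\Gamma/42.
\]
The same holds with $Z(\A)=\ell$ and $Z(\Q)=L$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

For $4\le w\le\ell$, the worst-case excess $m^*-L$ is therefore of order $\sqrt{w\ell}$ when $L=\ell$. It falls to order $w\ln(1+\ell/w)$ when $L=2\ell$, and to order $w$ when $L\ge\ell^2$. In contrast, $\Zj-L$ can equal $\ell$ even for diagonal $\A$. We have not optimized the constants. For $w>\ell$, the square-root bound in \eqref{eq:upper} remains true, because $m^*\le L+\ell$.

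Without a bound on the treewidth, the sufficient condition of~\cite{joseph} can be exact and nearly twice the necessary one.

\begin{prop}\label{prop:planar}
For every $L\ge3$, there is a pattern with a planar state graph such that $Z(\A)=Z(\Q)=L$ and $m^*=\Zj=2L-1$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:planar}.
\end{proof}

\begin{corollary}\label{cor:minor}
Let $\mathcal G$ be a minor-closed class of graphs. The estimate $m^*=L+o(L)$ holds uniformly over patterns with state graph in $\mathcal G$ if and only if $\mathcal G$ omits some planar graph. In that case, $m^*=L+O(\sqrt L)$.
\end{corollary}
\begin{proof}
Graphs excluding a fixed planar minor have bounded treewidth~\cite{rs5}, so the square-root bound applies. If no planar graph is omitted, use \Cref{prop:planar}.
\end{proof}

\section{Structural Modification Algorithms}\label{sec:algos}
Although $L$ is easy to compute on forests, deciding whether it is the exact threshold is not.

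\begin{theorem}\label{thm:hard}
Deciding whether \eqref{eq:problem} is feasible is NP-complete, even when $G$ is a forest and $m=Z(\A)=Z(\Q)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

We therefore give an exact algorithm for few inputs, followed by an approximation scheme for the threshold.

\subsection{Exact Algorithm}
The later an input column is used, the fewer zeros it needs. So we may postpone each input until the state columns can force nothing more. The wavefront method for zero forcing likewise moves between stalled sets~\cite{brimkov}. For $\M\in\{\A,\Q\}$, let $\clo(P)$ be the set reached from $P$ by exhaustive forcing with the columns of $\M$.

\begin{defn}
A \emph{plan} for $\M$ is a possibly empty sequence $(i_1,j_1),\dots,(i_k,j_k)$, with distinct $j_r\in\{1,\dots,m\}$, such that the sets $P_0=\clo(\emptyset)$ and $P_r=\clo(P_{r-1}\cup\{i_r\})$ satisfy $i_r\in V\setminus P_{r-1}$ and $P_k=V$. A pattern $\B$ \emph{obeys} the plan if, for every $r$,
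\begin{equation}\label{eq:plan}
\B_{i_rj_r}=*,\qquad \B_{ij_r}=0\ \text{ for } i\notin P_{r-1}\cup\{i_r\}.
\end{equation}
\end{defn}

\begin{algorithm}[hptb]
\caption{Exact structural modification}\label{alg:exact}
\begin{algorithmic}[1]
\Statex \textbf{Input:} System $(\A,\bar\B)$
\State List all plans for $\A$ and all plans for $\Q$
\For{each plan for $\A$ and each plan for $\Q$}
\If{their prescriptions \eqref{eq:plan} do not conflict}
\State Overwrite these entries in a copy of $\bar\B$
\EndIf
\EndFor
\Statex \textbf{Output:} A resulting copy nearest to $\bar\B$, or ``infeasible'' if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
A pattern $\B$ is feasible for \eqref{eq:problem} if and only if it obeys a plan for $\A$ and a plan for $\Q$. \Cref{alg:exact} solves \eqref{eq:problem}, or correctly reports infeasibility, in time $(m!)^2n^{2m}(n+m)^{O(1)}$.
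\end{theorem}
\begin{proof}
See Appendix~\ref{app:algo}.
\end{proof}

The running time is polynomial for fixed $m$, with no assumption on $G$. For comparison, the Markov chain of~\cite{joseph} has at least $2^{nm}$ states.

\subsection{Approximation Scheme}
On graphs of bounded treewidth, \Cref{thm:width} handles large $L$, and exact optimization handles small $L$.

\begin{prop}\label{prop:scheme}
There are functions $f_1,f_2$ such that the following holds when $G$ has treewidth at most $w$. Problem \eqref{eq:problem} can be solved in time $f_1(w,m)n^{O(1)}$. For every $\epsilon>0$, a pattern $\B$ with at most $(1+\epsilon)m^*$ columns that makes $(\A,\B)$ strongly structurally controllable can be found in time $f_2(w,\epsilon)n^{O(1)}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:scheme}.
\end{proof}

\section{Conclusion}
We replaced the two feasibility bounds of~\cite{joseph} by an exact formula. We also found the order of the worst-case error of the necessary condition when $4\le w\le\ell$, and solved the modification problem in polynomial time for a fixed number of inputs. We leave open the exact order of the error for $w\le3$, and whether the lower bounds persist for patterns without $?$ entries.

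\appendices

\section{Proof of \Cref{thm:minmax}}\label{app:minmax}
Let $\B$ be feasible, and let $\sigma,\tau$ be the orders given by \Cref{thm:test}. Each $u\in S_\sigma$ is forced in $\sigma$ by a column $\phi(u)$ of $\B$. Each $v\in T_\tau$ is forced in $\tau$ by a column $\psi(v)$ of $\B$. A column forces only the last row of its support, so $\phi$ and $\psi$ are injective, and $\phi(u)=\psi(v)$ implies $v\preceq u$. For closed $D$, the sets $\phi(S_\sigma\cap D)$ and $\psi(T_\tau\setminus D)$ are thus disjoint. Hence $m\ge\mu(\sigma,\tau)$.

Conversely, fix $\sigma,\tau$. Form a bipartite graph on disjoint copies of $S_\sigma$ and $T_\tau$, joining $u\in S_\sigma$ to $v\in T_\tau$ when $v\preceq u$. Take a maximum matching, of size $\nu$. By the deficiency form of Hall's theorem, $\nu=|S_\sigma|-|S'|+|N(S')|$ for some $S'\subseteq S_\sigma$ with neighborhood $N(S')$. The smallest closed set $D\supseteq S'$ satisfies $T_\tau\cap D=N(S')$. Therefore
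\[
|S_\sigma|+|T_\tau|-\nu=|S'|+|T_\tau\setminus D|\le\mu(\sigma,\tau).
\]
For each matched pair $(u,v)$, create a column with $*$ on $\{u,v\}$ and zeros elsewhere. For each unmatched seed, create a column with a single $*$ in its row. By \eqref{eq:order}, these columns force all of $S_\sigma$ in $\sigma$ and all of $T_\tau$ in $\tau$. There are $|S_\sigma|+|T_\tau|-\nu$ of them. Appending zero columns as needed and applying \Cref{thm:test} completes the proof.

\section{Proof of \Cref{thm:width}(a)}\label{app:upper}
The argument uses only that the off-diagonal supports of $\A$ and $\Q$ lie in $G$. Also, \eqref{eq:mu} is symmetric in the two patterns, on replacing $D$ by its complement. So assume $Z(\A)=L$. Fix orders $\sigma_0,\tau_0$ whose seed sets $S,T$ have sizes $L,\ell$. For $C\subseteq V$, put
\[
b(C)=|T\cap C|,\qquad d(C)=|S\cap C|-|T\cap C|.
\]
Thus $d(V)=\Delta$. A vertex set \emph{covers} an edge if it contains one of its ends.

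The bound in the next lemma has the form of the makespan of a two-machine flow shop. Our later rule of listing parts with $d\ge0$ first is borrowed from Johnson~\cite{johnson}.

\begin{lemma}\label{lem:reverse}
Let $C_1,\dots,C_r$ partition $V$, and let $X$ cover all edges between different parts. If $g\ge0$ and
\begin{equation}\label{eq:credit}
b(C_i)\le g+\sum_{j<i}d(C_j)\quad\text{for all }i,
\end{equation}
then $m^*\le L+g+3|X|$.
\end{lemma}
\begin{proof}
Put $C_i'=C_i\setminus X$. Let $\sigma$ list $X,C_r',\dots,C_1'$, following $\sigma_0$ within each set. Let $\tau$ list $X,C_1',\dots,C_r'$, following $\tau_0$ within each set.

Suppose that $u\in C_i'$ is forced in $\sigma_0$ by a column $j\notin X$. Then $j$ equals or is adjacent to $u$, so $j\in C_i'$. The support of column $j$ then lies in $C_i'\cup X$, so this column still forces $u$ in $\sigma$. The columns in $X$ force at most $|X|$ rows in $\sigma_0$. Hence $|S_\sigma\setminus(S\cup X)|\le|X|$, and likewise $|T_\tau\setminus(T\cup X)|\le|X|$.

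Each vertex is counted at most once in \eqref{eq:mu}. The value of a closed set $D$ is therefore at most
\[
3|X|+|(S\cap D)\setminus X|+|T\setminus(D\cup X)|.
\]
If $D\subseteq X$, this is at most $3|X|+\ell$. Otherwise, take the least $i$ such that $D$ contains some $u\in C_i'$. Every $v\in C_j'$ with $j>i$ satisfies $v\preceq u$ and so lies in $D$. The last two terms then sum to at most
\[
\sum_{j\ge i}|S\cap C_j|+\sum_{j\le i}b(C_j)=L+b(C_i)-\sum_{j<i}d(C_j),
\]
which is at most $L+g$. Now apply \Cref{thm:minmax}.
\end{proof}

The next lemma combines the standard separator argument for treewidth~\cite{rs2} with closure under least common ancestors, as used in~\cite{fomin}.

\begin{lemma}\label{lem:partition}
Let $U\subseteq V$, and let $q\ge1$ be real.
\begin{enumerate}[label=(\roman*),leftmargin=0.7cm]
\item There is a partition of $U$ into parts with $b\le q$ such that at most $(w+1)\ell/q$ vertices cover all edges between parts.
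\item If $q\le\ell$, there is a partition of $U$ into at most $7\ell/q$ parts with $b\le q$ such that, for each part $C$, at most $2(w+1)$ vertices cover all edges between $C$ and $U\setminus C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a rooted tree decomposition of $G[U]$ with bags of size at most $w+1$. By duplicating bags, arrange that every node has at most two children, and assign the vertices of $U$ to distinct nodes whose bags contain them.

Scan the nodes from the leaves upward. Mark a node if more than $q$ vertices of $T$ are assigned to it and to the unmarked descendants joined to it through unmarked nodes. At most $\ell/q$ nodes are marked. A \emph{cluster} is a single marked node or a component of the unmarked nodes. The vertices assigned to a cluster form a part with $b\le q$.

Let $uv$ be an edge between different parts. The bags meeting $\{u,v\}$ form a subtree, so every bag on the path between the nodes of $u$ and $v$ covers $uv$. This path contains a marked node that equals or is adjacent to the cluster of $u$. The union of the marked bags thus proves (i).

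For (ii), also mark all least common ancestors of pairs of marked nodes. The new marked set has size at most $2\ell/q$ and is closed under least common ancestors. Each unmarked component is therefore adjacent to at most one marked node above it and one below it. So at most two bags cover the edges leaving any part. The top node of an unmarked component is the root or a child of a marked node. Hence there are at most $6\ell/q+1\le7\ell/q$ clusters.
\end{proof}

For the first bound in \eqref{eq:upper}, apply \Cref{lem:partition}(i) to $V$ with $q=\sqrt{3(w+1)\ell}$. List the parts with $d\ge0$ first. The partial sums of $d$ rise from $0$ and then fall to $\Delta\ge0$, so \eqref{eq:credit} holds with $g=q$. \Cref{lem:reverse} gives
\[
m^*-L\le q+3(w+1)\ell/q=\sqrt{12(w+1)\ell}.
\]

For the second bound, put $x=\Delta/\sqrt{w\ell}$, $\delta=\Delta/\ell$, and $q=\min\{\ell,\Gamma+\Delta/2\}$. The inequalities $\ln(1+x)\ge x/(1+x)$ and $\ln(1+\delta)\le\delta$ give $\Gamma\ge\sqrt{w\ell}/(1+x)$. Hence
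\[
\Gamma(\Gamma+\Delta/2)\ge w\ell\,\frac{2+x+x^2}{2(1+x)^2}\ge\frac{w\ell}{3}.
\]
These estimates and $\Gamma\ge w$ yield
\begin{equation}\label{eq:estimates}
1+\Delta/\Gamma\le(1+x)^2,\qquad w\ell/q\le3\Gamma.
\end{equation}
We choose parts satisfying \eqref{eq:credit} with $g=\Gamma$, in two phases. Let $U$ be the set of vertices not yet in a part, and call $c=\Gamma+d(V\setminus U)$ the \emph{credit}. Condition \eqref{eq:credit} says that each new part must have $b\le c$.

\emph{Phase 1.} While $c<q$, apply \Cref{lem:partition}(ii) to $U$ with parameter $c$. Since $d(U)=\Delta+\Gamma-c>\Delta/2$, one of the at most $7\ell/c$ parts has $d\ge\delta c/14$. Choose only this part, remove it from $U$, and repeat. Each round multiplies the credit by at least $1+\delta/14$.

If $\Delta=0$, there are no rounds. If there are $N\ge1$ rounds, then $(1+\delta/14)^{N-1}\le1+\Delta/\Gamma$. By \eqref{eq:estimates} and $\ln(1+\delta/14)\ge\ln(1+\delta)/14$,
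\[
N\le1+28\Gamma/w\le29\Gamma/w.
\]
Hence at most $2(w+1)N\le116\Gamma$ vertices cover all edges leaving the chosen parts.

\emph{Phase 2.} Now $c\ge q$. Partition $U$ by \Cref{lem:partition}(i) with parameter $q$, listing the parts with $d\ge0$ first. The credit rises and then falls to $\Gamma+\Delta\ge q$. It never drops below $q$, so \eqref{eq:credit} holds. By \eqref{eq:estimates}, at most $(w+1)\ell/q\le6\Gamma$ vertices cover the edges between these parts.

Thus $|X|\le122\Gamma$, and \Cref{lem:reverse} gives $m^*-L\le367\Gamma$.

\section{Proof of \Cref{thm:width}(b)}\label{app:lower}
We first describe a family of patterns that is also used in the next two appendices.

\emph{Precedence patterns.} The vertices are $n_s$ \emph{$s$-vertices} with diagonal entry $0$, $n_t$ \emph{$t$-vertices} with diagonal entry $*$, and \emph{relays} $p_1,\dots,p_N$ with diagonal entry $?$. Set $\A_{p_{i+1}p_i}=*$ for $i<N$. Let $\to$ be an acyclic relation that includes every $p_i\to p_{i+1}$ and has no arc into $p_1$. If $u\to v$, we call $u$ a \emph{prerequisite} of $v$. For each such arc, set $\A_{uv}={?}$ if $v$ is not a relay, and $\A_{up_i}={?}$ if $v=p_{i+1}$. All other entries are $0$. An arrow between sets stands for all arcs between their elements.

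In $\A$, the rows of $p_1$ and of the $s$-vertices contain no $*$. Every other row $v$ contains exactly one $*$, in a column whose support consists of $v$ and its prerequisites. So $S_\sigma$ consists of $p_1$, the $s$-vertices, and those other vertices that precede one of their prerequisites. We call the latter \emph{extra seeds}. The same description holds for $T_\tau$, with $s$ and $t$ exchanged. A topological order has no extra seeds, so
\[
Z(\A)=n_s+1,\qquad Z(\Q)=n_t+1.
\]
Exchanging the two vertex types exchanges these numbers and preserves $m^*$. It thus suffices to treat $Z(\A)=L$.

Taking $D=V$ shows that $\sigma$ has at most $\mu(\sigma,\tau)-Z(\A)$ extra seeds. Moreover, every prefix $D$ of $\sigma$ is closed, and $p_1$ is always counted in \eqref{eq:mu}. Hence
\begin{multline}\label{eq:prefix}
\mu(\sigma,\tau)\ge1+\#\{s\text{-vertices in }D\}\\
+\#\{t\text{-vertices not in }D\setminus S_\sigma\}.
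\end{multline}

\emph{Construction.} Put $k=\ell-1$, $\rho=(L-1)/k\ge1$, and $h=\lfloor w/4\rfloor\ge w/7$. For each position $i=1,\dots,k$, take one $t$-vertex $t_i$ and a set $Y_i$ of $\lfloor\rho i\rfloor-\lfloor\rho(i-1)\rfloor\ge1$ $s$-vertices. The relays after $p_1$ form consecutive blocks $P_1,\dots,P_k,P_k',\dots,P_1'$, each of size $h$. Add the arcs
\[
Y_i\to P_i\cup P_i'\to t_i,\qquad P_i\to P_{i+1},\qquad P_{i+1}'\to P_i',
\]
the last two for $i<k$. Then $Z(\A)=L$ and $Z(\Q)=\ell$.

Write $P_0=\{p_1\}$ and $P_{k+1}'=P_k$. The bags
\[
P_{i-1}\cup P_i\cup P_i'\cup P_{i+1}'\cup\{y\},\qquad y\in Y_i\cup\{t_i\},
\]
arranged on a path by increasing $i$, form a tree decomposition. So the treewidth is at most $4h\le w$.

\emph{Lower bound.} Let $\sigma,\tau$ attain $m^*$, and put $g=m^*-L$. Call position $i$ \emph{broken} if $P_i$ or $P_i'$ consists entirely of extra seeds of $\sigma$. The number $\beta$ of broken positions is at most $g/h$. The other positions form maximal intervals $I_1,\dots,I_r$, with $r\le\beta+1$.

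Let $i,i'$ lie in the same interval, and suppose that $t_{i'}\notin S_\sigma$. Then all of $Y_i$ precedes $t_{i'}$ in $\sigma$. Indeed, if $i\le i'$, choose a nonseed in each of $P_i,\dots,P_{i'}$ and follow the arcs. If $i>i'$, use the primed blocks instead.

Let $y_j$ be the last $s$-vertex in $\sigma$ whose position lies in $I_j$. Number the intervals so that $y_1>_\sigma\dots>_\sigma y_r$. The prefix ending at $y_j$ contains every $s$-vertex of $I_j,\dots,I_r$. It contains no nonseed $t$-vertex of $I_1,\dots,I_j$.

If $\beta=0$, then \eqref{eq:prefix} gives $g\ge k\ge\Gamma/2$. So let $\beta\ge1$, which implies $r\le2\beta\le2g$. Put $K_j=\beta+|I_1|+\dots+|I_j|$. An interval $I$ carries at least $\rho|I|-1$ $s$-vertices. Since $L=\rho k+1$, inequality \eqref{eq:prefix} gives
\[
\rho k+g\ge\rho(k-K_{j-1})-r+K_j-\beta .
\]
Thus $K_j\le\rho K_{j-1}+4g$. As $K_0\le4g$ and $K_r=k$, we obtain
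\begin{equation}\label{eq:geometric}
k\le4g(1+\rho+\dots+\rho^r),\quad r+1\le3\beta\le21g/w.
\end{equation}
If $\Delta=0$, this gives $\ell/2\le84g^2/w$, so $g\ge\Gamma/13$.

Now let $\Delta>0$. We may assume $4g<\sqrt{w\ell}$, since otherwise $g\ge\Gamma/4$. Because $\rho=1+\Delta/k$, inequality \eqref{eq:geometric} gives
\[
\rho^{r+1}\ge1+\Delta/(4g)\ge1+\Delta/\sqrt{w\ell}.
\]
Also $\rho\le(1+\Delta/\ell)^2$, as $k\ge\ell/2$. Taking logarithms yields $\Gamma/w\le2(r+1)\le42g/w$, as required.

\section{Proof of \Cref{prop:planar}}\label{app:planar}
Put $k=L-1$, $H=k^2$, and $N=2kH$. Take the precedence pattern on $s_1,\dots,s_k$, $t_1,\dots,t_k$, and $p_1,\dots,p_N$ with the additional arcs $p_i\to p_{i+H}$ for $i\le N-H$, and
\[
s_a\to p_{i+1},\quad p_{N+1-i}\to t_a\quad\text{for }(a-1)k<i\le ak.
\]
The edges among relays have the form $p_ip_{i+1}$ or $p_ip_{i+H-1}$. Draw the relays along a helix on a cylinder, with $H-1$ relays per turn, so that the second kind of edge is vertical. The $s$-vertices are adjacent to disjoint consecutive groups among the first $H$ relays and can be drawn on the top cap. The $t$-vertices can likewise be drawn on the bottom cap. So $G$ is planar.

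We have $Z(\A)=Z(\Q)=k+1$ and $\Zj\le2k+1$. It remains to prove $\mu(\sigma,\tau)\ge2k+1$ for all orders. This is immediate if $\sigma$ has at least $k$ extra seeds, so suppose it has fewer.

Call a set of relays \emph{clean} if it contains no extra seed, and group the relays into classes by index modulo $H$. Fix $a$ and $a'$. The $k$ successors of $s_a$ lie in different classes, so one lies in a clean class. The same holds for the $k$ prerequisites of $t_{a'}$. Also, the relays split into $k$ consecutive segments of length $2H$, one of which is clean.

From $s_a$, follow its clean class until it first meets the clean segment. This happens within the first $H+1$ relays of the segment. At most $H-1$ arcs $p_i\to p_{i+1}$, all inside the segment, lead to the clean class chosen for $t_{a'}$. Follow that class to $t_{a'}$. No relay on this directed path is a seed. Hence $s_a<_\sigma t_{a'}$ whenever $t_{a'}\notin S_\sigma$. Applying \eqref{eq:prefix} to the prefix ending at the last $s$-vertex gives $\mu(\sigma,\tau)\ge2k+1$.

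\section{Proof of \Cref{thm:hard}}\label{app:hard}
Membership in NP follows from \Cref{thm:test}. We reduce from \textsc{3-Partition}. Given positive integers $\beta_1,\dots,\beta_{3r}$ with sum $r\beta$, it is NP-complete to decide whether they split into $r$ groups of sum $\beta$, even for unary input~\cite{garey}. The counting below follows the idea of the hardness proofs for shuffles of words~\cite{warmuth}.

We build a precedence pattern. Item $i$ receives $\beta_i$ $s$-vertices and $\beta_i$ $t$-vertices, one of the latter being its \emph{center}. Add arcs from the item's $s$-vertices to its center, and from the center to its other $t$-vertices. Next take relays $p_1,\dots,p_{2r}$ and sets $W_1,\dots,W_{2r}$ of size $\beta$. The set $W_j$ consists of $t$-vertices for odd $j$ and of $s$-vertices for even $j$. Add $p_j\to W_j$ for all $j$, and $W_j\to p_{j+1}$ for $j<2r$.

The state graph consists of a star for each item, and a path in which $p_j$ has the leaves $W_j$. It is a forest. Set $m=Z(\A)=Z(\Q)=2r\beta+1$.

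Suppose that the items split into $r$ groups of sum $\beta$. For $j=1,\dots,r$ in turn, let $\sigma$ list $p_{2j-1}$, $W_{2j-1}$, the $s$-vertices of group $j$, its $t$-vertices with centers first, $p_{2j}$, and $W_{2j}$. Let $\tau$ list all item $s$-vertices, then $p_1,W_1,\dots,p_{2r},W_{2r}$, then all item $t$-vertices. Neither order has extra seeds. Pair the $s$-vertices of group $j$ with $W_{2j-1}$, and its $t$-vertices with $W_{2j}$. Every pair satisfies $t\preceq s$. One column for each pair and one for $p_1$ give a feasible pattern with $m$ columns.

Conversely, suppose that $\mu(\sigma,\tau)\le m$. Then neither order has extra seeds, and every closed set contains at least as many $t$-vertices as $s$-vertices. By Hall's theorem, the two types have a perfect matching in which each pair satisfies $t<_\sigma s$ and $s<_\tau t$.

No pair has $s\in W_j$ and $t\in W_{j'}$. Indeed, the arcs through the relays give $s<_\sigma t$ if $j<j'$, and $t<_\tau s$ if $j'<j$. By counting, every pair therefore joins an item vertex to some $W_j$.

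Let $J_j$ be the set of items with a $t$-vertex matched into $W_2\cup W_4\cup\dots\cup W_{2j}$. Then $\sum_{i\in J_j}\beta_i\ge j\beta$. In $\sigma$, every $s$-vertex of such an item precedes that $t$-vertex, and hence its partner. It therefore precedes all of $W_{2j+1},W_{2j+3},\dots$, and must be matched into $W_1\cup W_3\cup\dots\cup W_{2j-1}$. Thus $\sum_{i\in J_j}\beta_i\le j\beta$. The sets $J_j$ are nested, so their successive differences form the required groups.

\section{Proof of \Cref{thm:algo}}\label{app:algo}
If $\B$ obeys a plan for $\M$, then column $j_r$ forces $i_r$ from $P_{r-1}$. So forcing with $[\M\;\;\B]$ reaches all of $V$.

Conversely, suppose that $[\M\;\;\B]$ has an order with no seeds. From any $P\ne V$, the first row outside $P$ in that order can be forced. Start from $\clo(\emptyset)$, and alternate one force by a column of $\B$ with taking the closure under $\M$. This process reaches $V$. No column is used twice, since its whole support has been reached after its first use. The forces made by $\B$ thus form a plan that $\B$ obeys.

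\Cref{thm:test} now gives the first assertion. For two compatible plans, the nearest pattern obeying both keeps every unprescribed entry of $\bar\B$. Hence \Cref{alg:exact} is correct. The plans for $\M$ are leaves of a search tree of depth at most $m$, with at most $n(m-r)$ branches at depth $r$. This tree has at most $m!\,n^m$ leaves. Each tree node and each pair of plans takes polynomial time.

\section{Proof of \Cref{prop:scheme}}\label{app:scheme}
We use the following result~\cite{arnborg,bodlaender}. Let $\varphi$ be a monadic second-order formula with free set variables. On labeled directed graphs of treewidth at most $w$, one can find satisfying sets of minimum total size, or report that none exist, in time $f(w,\varphi)n^{O(1)}$. A tree decomposition of width at most $w$ can be found within the same bound.

A set $V^0$ is a zero forcing set of $\M$ if and only if every nonempty $F\subseteq V\setminus V^0$ meets the support of some column in exactly one row, where the entry is $*$ (compare~\cite{mayeda}). For necessity, consider the first row of $F$ to be forced. For sufficiency, take $F$ to be the set of rows not yet reached. This criterion is a monadic second-order formula, so minimum zero forcing sets of $\A$ and $\Q$ can be computed.

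For \eqref{eq:problem}, store $\bar\B$ as vertex labels. Describe a modification by $3m$ sets, namely the rows of each column that are changed to each symbol. Their total size is the Hamming distance. Feasibility is the above criterion with $V^0=\emptyset$, applied to $[\A\;\;\B]$ and $[\Q\;\;\B]$. The resulting formula depends only on $m$, which proves the first assertion.

For the second assertion, assume $w\ge1$ and compute minimum zero forcing sets $S,T$. The construction in Appendix~\ref{app:upper} then yields, in polynomial time, a pattern with at most $L+\sqrt{12(w+1)\ell}$ columns. If $\ell<w$, use dedicated inputs on $S\cup T$ instead. When $L\ge12(w+1)/\epsilon^2$, the number of columns is at most $(1+\epsilon)L\le(1+\epsilon)m^*$. Otherwise $m^*\le2L<24(w+1)/\epsilon^2$, and we apply the first assertion to every $m\le2L$.

\begin{thebibliography}{99}
\bibitem{mayeda} H.~Mayeda and T.~Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~1, pp.~123--138, 1979.
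\bibitem{jia} J.~Jia, H.~J. van Waarde, H.~L. Trentelman, and M.~K. Camlibel, ``A unifying framework for strong structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~1, pp.~391--398, 2021. Theorem numbering as in arXiv:1903.03353.
\bibitem{chapman} A.~Chapman and M.~Mesbahi, ``On strong structural controllability of networked systems: A constrained matching approach,'' in \emph{Proc. Amer. Control Conf.}, 2013, pp.~6126--6131.
\bibitem{trefois} M.~Trefois and J.-C. Delvenne, ``Zero forcing number, constrained matchings and strong structural controllability,'' \emph{Linear Algebra Appl.}, vol.~484, pp.~199--218, 2015.
\bibitem{yashashwi} K.~Yashashwi, S.~Moothedath, and P.~Chaporkar, ``Minimizing inputs for strong structural controllability,'' in \emph{Proc. Amer. Control Conf.}, 2019, pp.~2048--2053.
\bibitem{survey} L.~Ballotta, G.~Joseph, W.~Abbas, et al., ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
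\bibitem{scheffler} R.~Scheffler, ``On the parameterized complexity of Grundy domination and zero forcing problems,'' arXiv:2508.18104, 2025.
\bibitem{weber} A.~Weber, G.~Reissig, and F.~Svaricek, ``A linear time algorithm to verify strong structural controllability,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2014; arXiv:1412.6792.
\bibitem{joseph} G.~Joseph, S.~Moothedath, and J.~Lin, ``Minimal input structural modifications for strongly structural controllability,'' arXiv:2311.05653, 2023.
\bibitem{rs5} N.~Robertson and P.~D. Seymour, ``Graph minors. V. Excluding a planar graph,'' \emph{J. Combin. Theory Ser. B}, vol.~41, pp.~92--114, 1986.
\bibitem{brimkov} B.~Brimkov, C.~C. Fast, and I.~V. Hicks, ``Computational approaches for zero forcing and related problems,'' arXiv:1704.02065, 2017.
\bibitem{johnson} S.~M. Johnson, ``Optimal two- and three-stage production schedules with setup times included,'' \emph{Naval Res. Logist. Quart.}, vol.~1, pp.~61--68, 1954.
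\bibitem{rs2} N.~Robertson and P.~D. Seymour, ``Graph minors. II. Algorithmic aspects of tree-width,'' \emph{J. Algorithms}, vol.~7, pp.~309--322, 1986.
\bibitem{fomin} F.~V. Fomin, D.~Lokshtanov, N.~Misra, and S.~Saurabh, ``Planar $\mathcal F$-deletion: Approximation, kernelization and optimal FPT algorithms,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2012, pp.~470--479.
\bibitem{garey} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{warmuth} M.~K. Warmuth and D.~Haussler, ``On the complexity of iterated shuffle,'' \emph{J. Comput. Syst. Sci.}, vol.~28, pp.~345--358, 1984.
\bibitem{arnborg} S.~Arnborg, J.~Lagergren, and D.~Seese, ``Easy problems for tree-decomposable graphs,'' \emph{J. Algorithms}, vol.~12, pp.~308--340, 1991.
\bibitem{bodlaender} H.~L. Bodlaender, ``A linear-time algorithm for finding tree-decompositions of small treewidth,'' \emph{SIAM J. Comput.}, vol.~25, pp.~1305--1317, 1996.
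\end{thebibliography}
\end{document}
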